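# On the computation of the nucleolus of finite-valued constraint games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constraint game, a coalition pays the optimal value of a labeling problem whose objective consists of a public part and one term for each member. We consider the class of all such games built from a fixed finite set of labels and fixed finite sets of rational-valued cost functions. For every class of this kind, we show that the nucleolus can be computed in polynomial time if coalition costs and minimum excesses can. For these classes, this removes the hypothesis of Faigle, Kern and Kuipers that the prekernel contains exactly one core vector. If each player may also withdraw his term against a penalty, we obtain a dichotomy: the nucleolus is computable in polynomial time, or already the cost of the grand coalition is NP-hard. Our algorithm rests on a theorem that extends the known results on parity and prime power congruence constraints from submodular set functions to the whole tractable side of the Thapper–Živný dichotomy, once redundant labels are removed. Its proof uses Euler's relation for polyhedral cones.

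*Key words and phrases.* Nucleolus, prekernel, minimum excess, valued constraint satisfaction, submodular functions, computational complexity.

## 1. Introduction

Faigle, Kern and Kuipers [2001] asked which classes of cooperative games have an efficiently computable nucleolus. They showed that an algorithm for the minimum excess yields a least core element in the prekernel. This element is the nucleolus if the prekernel meets the core in a single point, as it does for convex games (Maschler *et al.* [1972]; see Maggiorano *et al.* [2025] for a combinatorial algorithm). The uniqueness hypothesis is restrictive. It already fails for the vertex cover game on a cycle of length four.

Later algorithms solve a harder problem instead: they minimize the excess over the coalitions *outside a given linear subspace*. Pashkovich [2022] does so for weighted voting games in pseudo-polynomial time. Könemann and Toth [2020] treat games whose minimum excess is given by a suitable dynamic program, and Lu *et al.* [2026] use the same approach for flow games with public arcs. These results exploit the particular way in which excesses are minimized.

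The present paper identifies a large family of classes in which the mere existence of a minimum excess algorithm is enough. The games are combinatorial optimization games in which the players own constraints, like the covering games of Deng *et al.* [1999]. The variables range over a fixed finite set of labels. The objective is composed of rational-valued functions from a fixed finite list, and each player owns one term. The way in which terms overlap is unrestricted. In contrast with graph games and marginal contribution nets (*cf.* Deng and Papadimitriou [1994], Greco *et al.* [2011]), the cost of a coalition is itself the result of an optimization.

Our main result (Theorem 5.1) says that, in every such class, polynomial algorithms for coalition costs and minimum excesses imply a polynomial algorithm for the nucleolus. If players can opt out against a penalty, the classification is complete (Theorem 6.1). In that case the three tasks of computing a prekernel element, computing costs and minimum excesses, and computing the prenucleolus are either all polynomial or all NP-hard.

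We use the theorem of Thapper and Živný [2016], which describes the tractable finite-valued constraint problems by a convexity condition. The hardness statements follow from it directly. Our contribution is on the algorithmic side (Theorem 4.1). Suppose the objective satisfies this condition on the irredundant labels, and let $g$ be a sum of functions of at most $k$ variables each. Then a cheapest labeling with $g\neq0$ can be found by fixing at most $2k$ variables and *ignoring the side constraint*.

The closest earlier results concern submodular set functions. Goemans and Ramakrishnan [1995] minimize them over parity families. Nägele *et al.* [2019] handle congruence constraints with a fixed prime power modulus. The idea of enumerating a few fixed elements comes from this line of work. Its proofs uncross sets, however, and the general convexity condition only bounds an average over several labelings. We replace uncrossing by a polyhedral argument. Related feasibility problems without costs are studied by Brakensiek *et al.* [2019] and Bulatov and Rafiey [2022].

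Section 2 introduces the games, and Section 3 collects the computational background. Theorem 4.1 is proved in Section 4 and turned into an algorithm for the nucleolus in Section 5. Sections 6 and 7 contain the dichotomy and some applications.

## 2. Basic definitions

A *cost game* $(N,c)$ has a set $N$ of $n\ge2$ players and a function $c:2^N\to\mathbb Q$ with $c(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and denote the incidence vector of $S$ by $1_S$. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$. It is an *imputation* if also $x_i\le c(\{i\})$ for all $i$. The *excess* and the *minimum excess* are
$$e(S,x):=c(S)-x(S),\qquad e_{min}(x):=\min\{e(S,x)\mid\emptyset\ne S\ne N\}.$$

Sort the excesses of the coalitions $\emptyset\neq S\neq N$ non-decreasingly. The *prenucleolus* is the unique allocation for which this vector is lexicographically largest. The *nucleolus* is the corresponding maximizer among the imputations (Schmeidler [1969]). Statements about the nucleolus refer to games that have an imputation.

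The *core* consists of the allocations with $e_{min}(x)\ge0$. Let $s_{ij}(x)$ be the least excess of a coalition that contains $i$ but not $j$. The *prekernel* consists of the allocations with $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$. It contains the prenucleolus.

Let $D$ be a finite set of *labels*. A *language* is a finite set $\Gamma$ of functions $\varphi:D^r\to\mathbb Q$, where the arity $r$ may depend on $\varphi$. For a finite set $V$ of variables, the elements $y\in D^V$ are called *labelings*. A *$\Gamma$-term* is a function
$$y\mapsto w\cdot\varphi(y_{v_1},\dots,y_{v_r})\qquad(\varphi\in\Gamma,\ v_1,\dots,v_r\in V,\ w\in\mathbb Q_{\ge0}).$$

Fix a *public* language $\Gamma_0$ and a non-empty *private* language $\Gamma_1$ on $D$. A game in the class $\mathcal C(\Gamma_0,\Gamma_1)$ is given by

- a set $V$ of variables;
- a function $f_0$, presented as a sum of $\Gamma_0$-terms and a rational constant;
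- a $\Gamma_1$-term $f_i$ for each player $i\in N$.

Its cost function is
$$c(S):=\min_{y\in D^V}\Big(f_0(y)+\sum_{i\in S}f_i(y)\Big)\qquad(S\ne\emptyset).\tag{2.1}$$
We call every game of the form (2.1) a *constraint game*. A requirement that must be met is modeled by a $\{0,1\}$-valued function with a large weight.

**Example 2.1.** Let the players be the edges of a bipartite graph with sides $V_1,V_2$ and non-negative node prices. A coalition must buy a set of nodes that covers its edges. Take $D=\{0,1\}$, and let "bought" be expressed by the label $0$ on $V_1$ and by the label $1$ on $V_2$. Then $f_0$ is a sum of unary terms. The edge $uv$ with $u\in V_1$ owns the term $My_u(1-y_v)$, where $M$ is large.

Consider the cycle with edges $1,2,3,4$ and unit prices. Its core is the segment
$$\{(t,1-t,t,1-t)\mid0\le t\le1\}.$$
On this segment all pairs of adjacent edges have excess zero, so all $s_{ij}$ vanish. Hence the entire core lies in the prekernel, and a least core element of the prekernel need not be the nucleolus. ◇

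## 3. Computational assumptions

The label set and the languages are fixed. Running times are measured in the binary encoding length of the input, and no oracle is provided. The assumption of Faigle *et al.* [2001] then takes the following form for a class of constraint games.

**Assumption (CCM):** *The costs $c(S)$, and the numbers $e_{min}(x)$ for rational allocations $x$, can be computed in polynomial time.*

Let VCSP$(\Gamma)$ be the problem of computing the minimum of a given sum of $\Gamma$-terms. A function $\min(\varphi,t)$ with $t\in\mathbb Q$ is a *truncation* of $\varphi$. We put
$$\widehat\Gamma:=\Gamma_0\cup\{\min(\varphi,t)\mid\varphi\in\Gamma_1,\ t\text{ is a value of }\varphi\}.$$
This language contains $\Gamma_1$. Every truncation of a function in $\Gamma_1$ is constant or a convex combination of at most two members of $\widehat\Gamma$.

**Proposition 3.1.** *If (CCM) holds for $\mathcal C(\Gamma_0,\Gamma_1)$, then VCSP$(\widehat\Gamma)$ is solvable in polynomial time.*

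*Proof:* An instance can be written as $F=f_0+\sum_{i\in N}\min(f_i,x_i)$ with $\Gamma_1$-terms $f_i$ and rational numbers $x_i$. Adding zero terms, we may assume $|N|\ge2$. Let $\tilde c(S)$ be the right hand side of (2.1), now also for $S=\emptyset$. Then
$$\min F=x(N)+\mu,\qquad\text{where }\ \mu:=\min_{S\subseteq N}\big(\tilde c(S)-x(S)\big).$$
Add a player $*$ whose term has weight zero, and put $x_*:=c(N)-x(N)$. This makes $x$ an allocation of the enlarged game, and $c(\{*\})=\tilde c(\emptyset)$. Minimizing $\tilde c(S)-x(S)$ over all subsets of $N\cup\{*\}$ gives
$$\mu+\min(0,-x_*)=\min\{e_{min}(x),\,c(\{*\}),\,0\}.$$
So $\mu$ can be computed. ◇

### 3.1. Tractable languages

A *mean* on $D$ is a probability distribution $\omega$ on operations $o:D^2\to D$ that satisfy $o(a,b)=o(b,a)$ and $o(a,a)=a$. Operations act on labelings coordinatewise. A function $f:D^V\to\mathbb R$ is *$\omega$-convex* if
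$$\sum_o\omega(o)\,f(o(y,z))\le\tfrac12\big(f(y)+f(z)\big)\qquad\text{for all }y,z\in D^V.\tag{3.1}$$
(In the usual terminology, $\omega$ is a binary symmetric idempotent fractional polymorphism of $f$.) If $D=\{0,1\}$ and $\omega$ chooses minimum and maximum with probability $1/2$ each, (3.1) is submodularity.

It is immediate from (3.1) that $\omega$-convexity is preserved by non-negative linear combinations, by adding, renaming or identifying variables, and by fixing the label of a variable. It is also preserved by minimizing over some of the variables: apply (3.1) to two labelings at which the minima are attained.

We call $\omega$ *separating* if every label $a$ is the unique minimizer of some $\omega$-convex function $u_a:D\to\mathbb R$. A language $\Gamma$ is *regular* if there is a set $D'\subseteq D$ with two properties:

- every sum of $\Gamma$-terms has a minimizer that uses only labels in $D'$;
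- the restrictions of all functions in $\Gamma$ to $D'$ are $\omega$-convex for one separating mean $\omega$ on $D'$.

We need the following known results.

**Theorem 3.1.**

(i) *(Thapper and Živný [2016]) If $\Gamma$ is not regular, then VCSP$(\Gamma)$ is NP-hard.*

(ii) *(Kolmogorov et al. [2015]) Let $\omega$ be a mean. The minimum of an explicitly given sum of rational $\omega$-convex functions of bounded arity equals the value of its basic linear programming relaxation. In particular, it can be computed in polynomial time.*

In (i), $D'$ is the domain of what the constraint literature calls a core of $\Gamma$. The functions $u_a$ are provided by a result of Huber *et al.* [2014]: for a core language they can be expressed by sums, fixing labels and minimization.

We also use the ellipsoid method in the following form (Grötschel *et al.* [1993], Theorem 6.4.9 and Lemma 6.5.15). Suppose a linear program has a finite optimum, its inequalities have polynomial size, and a violated one can be found in polynomial time. Then its optimal value and a basic optimal dual solution can be computed in polynomial time.

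## 4. Cheapest labelings with a non-vanishing constraint

Throughout this section, $\omega$ is a separating mean on $D$, and "convex" stands for "$\omega$-convex". A generic positive combination of the functions $u_a$ is injective. We fix one such convex function $u:D\to\mathbb R$.

The convex functions on $D^V$ form a polyhedral cone $K$. Let $L=K-K$ be its linear span. We call $f$ *strict* if it lies in the interior of $K$ relative to $L$. If $f$ is strict and $h$ is convex, then $f+h$ is strict, and $f-\varepsilon h$ is convex for small $\varepsilon>0$.

In the dual space $L^*$, let $\delta_y$ be the evaluation at $y$, and let $K^*$ be the cone of functionals that are non-negative on $K$. The cone $K^*$ is pointed because $K$ spans $L$. So
$$Q:=\operatorname{conv}\{\delta_y\mid y\in D^V\}+K^*$$
is a pointed polyhedron. It will be used only in the analysis.

The linear functions on $L^*$ are the elements of $L$. Such a function $f$ is bounded below on $Q$ if and only if it is convex. It then attains its minimum on the face
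$$\operatorname{conv}\{\delta_y\mid y\in\operatorname{argmin}f\}+\{\nu\in K^*\mid\nu(f)=0\}.$$
This face is bounded if and only if $f$ is positive on $K^*\setminus\{0\}$, *i.e.*, if and only if $f$ is strict.

Each labeling $y$ is the unique minimizer of $z\mapsto\sum_vu_{y_v}(z_v)$, and it remains so when a small strict function is added. Hence the points $\delta_y$ are distinct and are exactly the vertices of $Q$. We identify them with the labelings.

A non-empty bounded face of $Q$ is called a *cell* of $D^V$ and is identified with its vertex set. Thus *the cells are the sets of minimizers of strict functions*. A cell with two elements is an *edge*. For $B\subseteq V$, we write $y_B$ for the restriction of $y$ to $B$, and $\sigma_B:=\{y_B\mid y\in\sigma\}$.

**Lemma 4.1.** *If $\sigma$ is a cell of $D^V$, then $\sigma_B$ is a cell of $D^B$.*

*Proof:* Let $\sigma=\operatorname{argmin}f$ with $f$ strict, and let $h$ be a strict function on $D^B$. For small $\varepsilon>0$, the function $f(y)-\varepsilon h(y_B)$ is convex. Hence
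$$z\mapsto\min_{y_B=z}f(y)=\min_{y_B=z}\big(f(y)-\varepsilon h(y_B)\big)+\varepsilon h(z)$$
is the sum of a convex and a strict function on $D^B$. Its set of minimizers is $\sigma_B$. ◇

### 4.1. Ordering the labels

Although $D$ comes without any order, we show next that it can be ordered so that every cell has a largest and a smallest element. The consistent orientation of pairs of labels is modeled on the treatment of conservative languages by Kolmogorov and Živný [2013].

An *arc* is an ordered pair $(a,a')$ such that $\{a,a'\}$ is an edge of $D$. For arcs $\alpha=(a,a')$, $\beta=(b,b')$ and a function $h$ on $D^2$, put
$$\Delta_h(\alpha,\beta):=h(a,b)+h(a',b')-h(a,b')-h(a',b).$$
Fix a strict function $h^*$ on $D^2$, and let $\operatorname{sg}(\alpha,\beta)\in\{-1,0,1\}$ be the sign of $\Delta_{h^*}(\alpha,\beta)$.

**Lemma 4.2.** *If $h$ is convex and $\Delta_h(\alpha,\beta)\ne0$, then $\Delta_h(\alpha,\beta)$ has the sign $\operatorname{sg}(\alpha,\beta)$.*

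*Proof:* Let $o$ be drawn from $\omega$. Since $\{a,a'\}$ is the set of minimizers of a convex function, (3.1) gives $o(a,a')\in\{a,a'\}$. Applying (3.1) to $u_a$ and to $u_{a'}$, we see that both outcomes have probability $1/2$. The same holds for $o(b,b')$.

So the random pair $(o(a,a'),o(b,b'))$ takes each of the values $(a,b)$ and $(a',b')$ with the same probability $p$. It takes each of the two other values with probability $\frac12-p$.

This pair results from applying $o$ to $(a,b)$ and $(a',b')$. By commutativity, it also results from applying $o$ to $(a,b')$ and $(a',b)$. The two corresponding inequalities (3.1) read
$$(\tfrac12-p)\,\Delta_h(\alpha,\beta)\ge0\qquad\text{and}\qquad p\,\Delta_h(\alpha,\beta)\le0.$$
The number $p$ does not depend on $h$. Hence $\Delta_h(\alpha,\beta)$ cannot be positive for one convex function and negative for another. The claim now follows from $h^*=(h^*-\varepsilon h)+\varepsilon h$. ◇

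**Lemma 4.3.** *Let $\{(a,b),(a',b')\}$ be an edge of $D^2$ with $a\ne a'$ and $b\ne b'$. Then $\alpha=(a,a')$ and $\beta=(b,b')$ are arcs, $\operatorname{sg}(\alpha,\beta)\ne0$, and*
$$\operatorname{sg}(\alpha,\gamma)=\operatorname{sg}(\beta,\gamma)\qquad\text{for every arc }\gamma.$$

*Proof:* Lemma 4.1 shows that $\alpha$ and $\beta$ are arcs. Let $q\ge0$ be a convex function on $D^2$ that vanishes exactly on the given edge. Then $\Delta_q(\alpha,\beta)<0$, so $\operatorname{sg}(\alpha,\beta)\neq0$ by Lemma 4.2.

For $M>0$, the function
$$h(s,t):=\min_{r\in D}\big(Mq(s,r)+h^*(r,t)\big)$$
is convex. If $M$ is large, then $h(a,t)=h^*(b,t)$ and $h(a',t)=h^*(b',t)$ for all $t$. Therefore $\Delta_h(\alpha,\gamma)=\Delta_{h^*}(\beta,\gamma)$. By Lemma 4.2, the two signs agree whenever $\operatorname{sg}(\beta,\gamma)\neq0$. Exchanging the two coordinates, we see that they also agree whenever $\operatorname{sg}(\alpha,\gamma)\ne0$. ◇

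**Proposition 4.1.** *There is a linear order on $D$ such that, for every $V$, every cell $\sigma$ of $D^V$ contains its coordinatewise maximum $\sigma^+$ and its coordinatewise minimum $\sigma^-$.*

*Proof:* List all arcs as $\gamma_j=(b_j,b_j')$, $j=1,\dots,m$. Put
$$\kappa_j(a):=h^*(a,b_j')-h^*(a,b_j)\quad(j\le m),\qquad\kappa_{m+1}:=u.$$
Order the labels lexicographically by the vectors $(\kappa_1(a),\dots,\kappa_{m+1}(a))$. This order is linear because $u$ is injective. For small $\varepsilon>0$, it is the order by the values of $\kappa:=\sum_j\varepsilon^j\kappa_j$. Note that $\kappa$ is a difference of convex functions, and that every arc $\alpha=(a,a')$ satisfies
$$\kappa_j(a')-\kappa_j(a)=\Delta_{h^*}(\alpha,\gamma_j)\qquad(j\le m).$$

We claim that the two ends of any edge $\{y,z\}$ of $D^V$ are coordinatewise comparable. Suppose they differ in the variables $v$ and $w$. By Lemma 4.1, their restrictions to $\{v,w\}$ form an edge of $D^2$. By Lemma 4.3, the arcs $(y_v,z_v)$ and $(y_w,z_w)$ have the same sequence of signs against $\gamma_1,\dots,\gamma_m$, and this sequence is not zero. So $y_v<z_v$ holds if and only if $y_w<z_w$, as claimed.

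Now let $\sigma$ be a cell, and choose $y\in\sigma$ with $\sum_v\kappa(y_v)$ maximal. By the claim, every neighbor $z$ of $y$ in the polytope $\sigma$ satisfies $z\le y$. For a fixed variable $v$, the function $z\mapsto\kappa(z_v)$ belongs to $L$ and is therefore linear on $\sigma$. It increases along no edge of $\sigma$ at $y$, so $y$ maximizes it over $\sigma$. As this holds for all $v$, we have $y=\sigma^+$. The argument for $\sigma^-$ is symmetric. ◇

### 4.2. Fixing few variables

The next lemma is the familiar computation of the index of a vertex in polyhedral Morse theory (*cf.* Banchoff [1967]). We include the short proof.

**Lemma 4.4.** *Let $y$ be a vertex of a polyhedron $P$. Let $f$ be a linear function that is not constant on any one-dimensional face through $y$. If $y$ does not minimize $f$ over $P$, then*
$$\sum_F(-1)^{\dim F}=0,$$
*where $F$ runs through the faces that contain $y$ and on which $f$ is maximal at $y$.*

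*Proof:* We may assume that $y=0$ and replace $P$ by its cone $C$ at $y$. The faces of $C$ on which $f\le0$ are the ones to be counted. Consider the pointed cone $C^-:=C\cap\{f\le0\}$. Since $f$ vanishes on no extreme ray of $C$, the faces of $C^-$ are

- the faces to be counted, and
- the sets $F\cap\{f\le0\}$ and $F\cap\{f=0\}$, where $F$ is a face of $C$ on which $f$ takes both signs.

The faces of the second kind come in pairs whose dimensions differ by one. So our sum equals the alternating sum over all faces of $C^-$. As $C^-\neq\{0\}$, this sum is zero by Euler's relation. ◇

A function $g$ from $D^V$ to a field is *$k$-local* if it is a sum of functions each of which depends on at most $k$ variables.

**Theorem 4.1.** *Let $\omega$ be a separating mean, and let $f:D^V\to\mathbb R$ be $\omega$-convex and injective. Let $g$ be a $k$-local function with values in any field, and suppose that $y^*$ minimizes $f$ over $\{y\mid g(y)\ne0\}$. Then there is a set $B\subseteq V$ with $|B|\le2k$ such that $y^*$ minimizes $f$ over all labelings $y$ with $y_B=y^*_B$.*

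*Proof:* Adding a small strict function does not change the order of the values of $f$. So we may assume that $f$ is strict. Then $f$ increases along every non-zero recession direction of $Q$. Being injective on the vertices, it is constant on no one-dimensional face.

Let $\mathcal E$ be the set of faces of $Q$ that contain $y^*$ and on which $f$ is maximal at $y^*$. All of them are bounded and hence cells.

Suppose that the theorem fails. Fix $B\subseteq V$ with $|B|\le2k$, and let $\tau$ be a cell of $D^B$ that contains $y^*_B$. Write $\tau=\operatorname{argmin}h$ with $h$ convex. The function $y\mapsto h(y_B)$ attains its minimum on a face $P$ of $Q$, whose vertices are the labelings with $y_B\in\tau$. By our supposition, $y^*$ does not minimize $f$ over $P$. Lemma 4.4 yields
$$\sum_{\sigma\in\mathcal E,\ \sigma_B\subseteq\tau}(-1)^{\dim\sigma}=0.$$
By Lemma 4.1, each set $\sigma_B$ with $\sigma\in\mathcal E$ is itself a cell containing $y_B^*$. Induction on $|\tau|$ therefore gives
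$$\sum_{\sigma\in\mathcal E,\ \sigma_B=\tau}(-1)^{\dim\sigma}=0$$
for every cell $\tau$ containing $y^*_B$. Consequently,
$$\sum_{\sigma\in\mathcal E}(-1)^{\dim\sigma}\,G(\sigma)=0\tag{4.1}$$
whenever $G(\sigma)$ depends only on $\sigma_B$ for some fixed $B$ with $|B|\le2k$. By linearity, (4.1) also holds for sums of such functions.

We apply this to
$$G(\sigma):=g(\sigma^+)\,g(\sigma^-).$$
Write $g=\sum_Ig_I$, where $g_I$ depends only on the variables in $I$ and $|I|\le k$. The product $g_I(\sigma^+)g_J(\sigma^-)$ is determined by $\sigma_{I\cup J}$. So (4.1) is valid for $G$.

If $\sigma\in\mathcal E$ is different from $\{y^*\}$, then $\sigma^+$ and $\sigma^-$ are distinct, and both belong to $\sigma$ by Proposition 4.1. One of them differs from $y^*$ and is therefore cheaper than $y^*$. So $g$ vanishes there, and $G(\sigma)=0$. Thus (4.1) reduces to $g(y^*)^2=0$, a contradiction. ◇

The bound $2k$ cannot be improved. On $\{0,1\}^{2k}$, take $g=\prod_j(y_{2j-1}-y_{2j})$, and let $f$ be a small generic linear perturbation of $\sum_j|y_{2j-1}-y_{2j}|$. Then every variable has to be fixed.

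To dispense with injectivity, number the variables $1,\dots,|V|$. Break ties between labelings of equal cost lexicographically by $(u(y_1),u(y_2),\dots)$. For each $B$ with $|B|\le2k$ and each $z\in D^B$, take the first minimizer of $f$ subject to $y_B=z$. Let $\mathcal Y_k(f)$ be the set of labelings obtained in this way. It has at most $(1+|V||D|)^{2k}$ elements.

**Corollary 4.1.** *Let $\omega$ be a separating mean and $f$ be $\omega$-convex. For every $k$-local function $g\not\equiv0$, the set $\mathcal Y_k(f)$ contains a minimizer of $f$ over $\{y\mid g(y)\neq0\}$. If $\omega$ and $k$ are fixed and $f$ is an explicit sum of rational $\omega$-convex functions of bounded arity, then $\mathcal Y_k(f)$ can be computed in polynomial time.*

*Proof:* For small $\varepsilon>0$, the convex function $f(y)+\sum_v\varepsilon^vu(y_v)$ is injective and orders the labelings by $f$ and our tie-breaking rule. Theorem 4.1 applied to this function gives the first statement.

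Fixing labels preserves convexity. So each first minimizer can be found variable by variable, with $O(|V||D|)$ applications of Theorem 3.1(ii). ◇

## 5. Computing the nucleolus

Fix a separating mean $\omega$ and a number $k$. We call a constraint game (2.1) *admissible* if

- $f_0$ is given as a sum of rational $\omega$-convex functions of at most $k$ variables each;
- each $f_i$, $i\in N$, is a given rational function of at most $k$ variables, all of whose truncations are $\omega$-convex.

In particular, each $f_i$ is itself $\omega$-convex. So the costs of an admissible game can be computed in polynomial time.

**Lemma 5.1.** *Given an admissible game and $x\in\mathbb Q^N$, one can compute in polynomial time a list $\mathcal L(x)$ of coalitions with the following property. For every linear subspace $W\subsetneq\mathbb R^N$, the list contains a coalition that minimizes $e(S,x)$ subject to $1_S\notin W$.*

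*Proof:* Put
$$E(S,y):=f_0(y)+\sum_{j\in S}\big(f_j(y)-x_j\big),\qquad S(y):=\{j\in N\mid f_j(y)<x_j\}.$$
Then $e(S,x)=\min_yE(S,y)$ for $S\ne\emptyset$, and
$$E(S,y)=E(S(y),y)+\sum_{j\in S\triangle S(y)}|f_j(y)-x_j|.\tag{5.1}$$

For $i\in N$, let $S^{i,0}(y):=S(y)\setminus\{i\}$ and $S^{i,1}(y):=S(y)\cup\{i\}$. For $s\in\{0,1\}$, define
$$f^{i,s}(y):=E(S^{i,s}(y),y)=f_0(y)+s\big(f_i(y)-x_i\big)+\sum_{j\ne i}\big(\min(f_j(y),x_j)-x_j\big).$$
This is a sum of $\omega$-convex functions of at most $k$ variables each. By Corollary 4.1, we can compute
$$\mathcal L(x):=\{S^{i,s}(y)\mid i\in N,\ s\in\{0,1\},\ y\in\mathcal Y_k(f^{i,s})\}.$$

Let $T$ have minimum excess subject to $1_T\notin W$. Choose a vector $a$ orthogonal to $W$ with $a(T)\ne0$. Since $T\ne\emptyset$, there is a labeling $z$ with $E(T,z)=e(T,x)$. We claim that some pair $(i,s)$ satisfies
$$a(S^{i,s}(z))\ne0\qquad\text{and}\qquad f^{i,s}(z)\le e(T,x).$$
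If $a(S(z))\neq0$, choose $i$ and $s$ with $S^{i,s}(z)=S(z)$. Otherwise, some $i\in T\triangle S(z)$ has $a_i\ne0$, and we choose $s$ with $S^{i,s}(z)=S(z)\triangle\{i\}$. In both cases the claim follows from (5.1).

Whether $j$ belongs to $S^{i,s}(y)$ depends on at most $k$ variables. So the function $g(y):=a(S^{i,s}(y))$ is $k$-local. By Corollary 4.1, some $y\in\mathcal Y_k(f^{i,s})$ satisfies $g(y)\ne0$ and $f^{i,s}(y)\le f^{i,s}(z)$. The coalition $S=S^{i,s}(y)$ is on the list and has $1_S\notin W$. In particular, it is non-empty, and
$$e(S,x)\le E(S,y)=f^{i,s}(y)\le e(T,x).\qquad◇$$

It remains to run the scheme of Maschler *et al.* [1979] in its subspace form (*cf.* Könemann and Toth [2020], Pashkovich [2022]). This step is known, and we give the details for completeness.

Let $X$ be the set of allocations or the set of imputations, and let $\eta$ be the prenucleolus or the nucleolus, respectively. Suppose we know coalitions $S_0=N,S_1,\dots,S_r$ with linearly independent incidence vectors, together with the numbers $b_l=\eta(S_l)$. Let $W_r$ be the span of these vectors. For $r<n-1$, consider
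$$\begin{aligned}\mathbf{LP}_r:\quad\max\ &\varepsilon\\ \text{s.t. }\ &x\in X,\\&x(S_l)=b_l&&(l=0,\dots,r),\\&x(S)+\varepsilon\le c(S)&&(1_S\notin W_r).\end{aligned}$$

**Algorithm NUCLEOLUS:**

(0) Put $r:=0$, $S_0:=N$, $b_0:=c(N)$.

(1) If $r=n-1$, output the solution of $x(S_l)=b_l$ $(l=0,\dots,r)$ and stop.

(2) Compute the value $\varepsilon_r$ of $\mathbf{LP}_r$ and a basic optimal dual solution.

(3) Choose a coalition $S_{r+1}$ whose inequality in the last group has a positive dual variable. Put $b_{r+1}:=c(S_{r+1})-\varepsilon_r$, increase $r$ by one, and go to (1).

**Lemma 5.2.** *The algorithm outputs $\eta$. It runs in polynomial time on any class of constraint games for which the costs, and a coalition of minimum excess outside a given rational subspace, can be computed in polynomial time.*

*Proof:* If $1_S\notin W_r$, then also $1_{N\setminus S}\notin W_r$. The excesses of these two coalitions have a constant sum, so $\mathbf{LP}_r$ is bounded.

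The excesses of the coalitions in $W_r$ are constant on the feasible set. Since $\eta$ is lexicographically optimal, it must maximize the smallest of the remaining excesses. So $(\eta,\varepsilon_r)$ is an optimal solution. The dual variables of the last group add up to one, hence step (3) is possible. Complementary slackness gives $b_{r+1}=\eta(S_{r+1})$. This proves correctness.

All costs have polynomial size and a common denominator of polynomial size. The dual solution expresses $\varepsilon_r$ as a combination of at most $n+1$ costs and earlier numbers $b_l$. By Cramer's rule, its coefficients have a common denominator and numerators of absolute value at most $(n+1)!$. So each iteration adds only $O(n\log n)$ bits to the common denominator and to the numerators of the $b_l$. All programs therefore have inequalities of polynomial size. By hypothesis they can be separated in polynomial time, and the ellipsoid method applies. ◇

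Together, the two lemmas give:

**Proposition 5.1.** *For a fixed separating mean $\omega$ and fixed $k$, the prenucleolus and the nucleolus of an admissible game can be computed in polynomial time.* ◇

Our main theorem follows.

**Theorem 5.1.** *Let $\Gamma_0$ and $\Gamma_1$ be finite rational-valued languages on a finite label set. If (CCM) holds for $\mathcal C(\Gamma_0,\Gamma_1)$, then the prenucleolus and the nucleolus can be computed in polynomial time on $\mathcal C(\Gamma_0,\Gamma_1)$.*

*Proof:* Suppose first that $\widehat\Gamma$ is regular, with label set $D'$ and mean $\omega$. Up to a constant, each objective in (2.1) is a sum of $\widehat\Gamma$-terms. So the game does not change when the labels are restricted to $D'$. After this restriction, every truncation of a private term is $\omega$-convex, being constant or a non-negative combination of $\widehat\Gamma$-terms. Thus the game is admissible, with $k$ the largest arity in $\widehat\Gamma$, and Proposition 5.1 applies.

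If $\widehat\Gamma$ is not regular, then Proposition 3.1 and Theorem 3.1(i) imply P = NP. In that case $E(S,y)$ can be minimized over all pairs $(S,y)$ with $1_S\notin W$ in polynomial time, and Lemma 5.2 applies. ◇

## 6. Games with penalties

Suppose now that each player $i$ may withdraw his term by paying a penalty $p_i\in\mathbb Q$, which is part of the input. This replaces $f_i$ by $\min(f_i,p_i)$ in (2.1). Let $\mathcal P(\Gamma_0,\Gamma_1)$ be the resulting class. It contains $\mathcal C(\Gamma_0,\Gamma_1)$, since large penalties are never paid.

**Theorem 6.1.** *Let $\Gamma_0$ and $\Gamma_1$ be finite rational-valued languages on a finite label set.*

(i) *If $\widehat\Gamma$ is regular, then $\mathcal P(\Gamma_0,\Gamma_1)$ satisfies (CCM), and its prenucleolus and nucleolus can be computed in polynomial time.*

(ii) *Otherwise, it is NP-hard on $\mathcal P(\Gamma_0,\Gamma_1)$ to compute $c(N)$, and hence to compute any allocation.*

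*Proof:* A truncation of a truncation is again a truncation. So in case (i) the games become admissible after restriction to $D'$, as in the proof of Theorem 5.1. Proposition 5.1 yields the (pre)nucleolus. Lemma 5.1, with $W$ spanned by $1_N$, yields the minimum excess.

Every sum of $\widehat\Gamma$-terms is the objective of the grand coalition in some game of the class. So (ii) follows from Theorem 3.1(i). ◇

Faigle *et al.* [2001] close with the question whether their assumption is necessary for computing a prekernel element. For the classes with penalties, it is.

**Corollary 6.1.** *For each class $\mathcal P(\Gamma_0,\Gamma_1)$, the following are equivalent:*

(a) *some prekernel element can be computed in polynomial time;*

(b) *(CCM) holds;*

(c) *the prenucleolus can be computed in polynomial time.*

*Proof:* If $\widehat\Gamma$ is regular, all three statements hold. Otherwise each of them yields $c(N)$ and thus implies P = NP. In that case (b) is clear, (c) follows from Lemma 5.2, and (c) implies (a). ◇

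## 7. Some applications

### 7.1. Lattice games

Let $D$ be any finite lattice, distributive or not. Let $\omega$ choose meet and join with probability $1/2$ each. The $\omega$-convex functions are the submodular functions on the product lattice.

A *lattice requirement* is a condition of one of the forms
$$y_v\le a,\qquad y_w\ge b,\qquad(y_v\le a\ \text{ or }\ y_w\ge b).$$
The indicator of its violation is submodular (*cf.* Cohen *et al.* [2005]). Indeed, if one of two labelings satisfies the requirement, then so does their meet or their join. If both satisfy it, then so do meet and join.

Adding the violation indicators of $y_v\le a$ and $y_v\ge a$ gives a function $u_a$, so $\omega$ is separating. Moreover, a truncation of a weighted indicator is constant or again a weighted indicator. Proposition 5.1 therefore gives:

**Corollary 7.1.** *Fix a finite lattice. Suppose that $f_0$ is an explicit sum of rational submodular functions of bounded arity, and that each player incurs a given non-negative cost when his lattice requirement is violated. Then the prenucleolus and the nucleolus can be computed in polynomial time.* ◇

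The two-element lattice already covers weighted bipartite vertex cover games, with or without penalties. By Example 2.1, these games need not have a unique core vector in the prekernel. The node prices may also be supplemented by interaction costs of bounded arity that are submodular in the labels.

### 7.2. Congruence constraints

Since Theorem 4.1 holds over every field, it also carries the result of Nägele *et al.* [2019] over from submodular set functions to explicit sums of $\omega$-convex functions.

**Corollary 7.2.** *Fix a separating mean $\omega$ and a prime power $m$. Let $f$ be an explicit sum of rational $\omega$-convex functions of bounded arity. Given functions $w_v:D\to\mathbb Z$ and an integer $r$, one can in polynomial time minimize $f$ subject to*
$$\sum_{v\in V}w_v(y_v)\equiv r\pmod m,$$
*or decide that this constraint is infeasible.*

*Proof:* Let $m$ be a power of the prime $p$. Adding constants to the $w_v$, we may assume that they are non-negative and that $r=m-1$. By Lucas' theorem, the constraint holds if and only if
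$$g(y):=\binom{\sum_vw_v(y_v)}{m-1}$$
is non-zero modulo $p$. Vandermonde's identity writes $g$ as a sum of products $\prod_v\binom{w_v(y_v)}{j_v}$ with $\sum_vj_v=m-1$. So $g$ is $(m-1)$-local over $\mathbb F_p$. By Corollary 4.1, it suffices to inspect $\mathcal Y_{m-1}(f)$. ◇

## 8. Open problems and remarks

The list $\mathcal L(x)$ plays the role that the coalitions attaining the surpluses $s_{ij}(x)$ play in the algorithm of Faigle *et al.* [2001]. A surplus fixes the membership of two players. We fix the membership of one player and the labels of $2k$ variables of the underlying optimization problem.

For classes without penalties, we have shown that (CCM) is sufficient but not that it is necessary. The open case is that $\Gamma_0\cup\Gamma_1$ is regular while $\widehat\Gamma$ is not. Coalition costs are then easy and minimum excesses are NP-hard. We do not know whether the nucleolus is NP-hard for every such class.

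Our cost functions take finite values, so hard constraints are covered only as far as they can be expressed by large weights within the language. An analogue of Corollary 4.1 for all tractable languages with infinite values would have to decide whether a polynomial of bounded degree vanishes on all solutions of a constraint satisfaction problem. This is the ideal membership problem studied by Bulatov and Rafiey [2022].

Finally, the algorithm uses the ellipsoid method, and its exponent grows with the arity of the terms. A combinatorial algorithm would be of interest already for the games of Corollary 7.1.

## References

Banchoff T (1967) Critical points and curvature for embedded polyhedra. Journal of Differential Geometry 1:245–256

Brakensiek J, Gopi S, Guruswami V (2019) CSPs with global modular constraints: algorithms and hardness via polynomial representations. Proc. 51st ACM Symposium on Theory of Computing

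Bulatov AA, Rafiey A (2022) On the complexity of CSP-based ideal membership problems. Proc. 54th ACM Symposium on Theory of Computing

Cohen D, Cooper M, Jeavons P, Krokhin A (2005) Supermodular functions and the complexity of MAX CSP. Discrete Applied Mathematics 149:53–72

Deng X, Ibaraki T, Nagamochi H (1999) Algorithmic aspects of the core of combinatorial optimization games. Mathematics of Operations Research 24:751–766

Deng X, Papadimitriou CH (1994) On the complexity of cooperative solution concepts. Mathematics of Operations Research 19:257–266

Faigle U, Kern W, Kuipers J (2001) On the computation of the nucleolus of a cooperative game. International Journal of Game Theory 30:79–98

Goemans MX, Ramakrishnan VS (1995) Minimizing submodular functions over families of sets. Combinatorica 15:499–513

Greco G, Malizia E, Palopoli L, Scarcello F (2011) On the complexity of core, kernel, and bargaining set. Artificial Intelligence 175:1877–1910

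Grötschel M, Lovász L, Schrijver A (1993) Geometric algorithms and combinatorial optimization, 2nd ed. Springer-Verlag, Berlin

Huber A, Krokhin A, Powell R (2014) Skew bisubmodularity and valued CSPs. SIAM Journal on Computing 43:1064–1084

Kolmogorov V, Thapper J, Živný S (2015) The power of linear programming for general-valued CSPs. SIAM Journal on Computing 44:1–36

Kolmogorov V, Živný S (2013) The complexity of conservative valued CSPs. Journal of the ACM 60(2), Article 10

Könemann J, Toth J (2020) A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853

Lu T, Xiao H, Fang Q (2026) Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288

Maggiorano G, Sosso A, Stauffer G (2025) Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380

Maschler M, Peleg B, Shapley LS (1972) The kernel and bargaining set for convex games. International Journal of Game Theory 1:73–93

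Maschler M, Peleg B, Shapley LS (1979) Geometric properties of the kernel, nucleolus, and related solution concepts. Mathematics of Operations Research 4:303–338

Nägele M, Sudakov B, Zenklusen R (2019) Submodular minimization under congruency constraints. Combinatorica 39:1351–1386

Pashkovich K (2022) Computing the nucleolus of weighted voting games in pseudo-polynomial time. Mathematical Programming 195:1123–1133

Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 17:1163–1170

Thapper J, Živný S (2016) The complexity of finite-valued CSPs. Journal of the ACM 63(4), Article 37
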